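# The limits of path elimination constraints for multi-depot routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-depot routing problems require every vehicle to return to the depot it left, and formulations impose this through path elimination constraints. Well-known constraints of this kind split the depots into two groups and treat the depots of a group alike. This paper determines how strong such inequalities can be, for uncapacitated problems with $p$ depots, one vehicle per depot, and costs satisfying the triangle inequality. If every depot must be used, the worst-case ratio between the optimal value and the bound given by *all* valid inequalities that distinguish at most $q\le p$ groups is exactly $p/q$. The ratio for the 3-index formulation, in contrast, is bounded by a constant. For fixed $2\le q<p$, even an integer program may need exponentially many of these inequalities to improve on $p/q$. For symmetric costs, the supremum of the ratio over all $p$ is $3/2$ for every $q$. If depots may be left unused, neither the multi-cut constraints nor the 3-index formulation ever improves the bound given by the degree and subtour elimination constraints.

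**Keywords:** multi-depot routing; path elimination; valid inequalities; worst-case analysis; linear programming relaxation.

## 1 Introduction

In a multi-depot routing problem (MDRP), vehicles based at several depots must visit a set of clients at minimum total cost. A formulation in arc variables has to exclude circuits without a depot, which is done by subtour elimination constraints, and circuits with several depots, which is done by path elimination constraints. In the fixed variant (F-MDRP) every depot serves at least one client. In the location variant (L-MDRP) depots may be left unused.

Path elimination constraints originate in the chain barring constraints of Laporte et al. (1983, 1986). They were developed by Belenguer et al. (2011) and Benavent & Martínez-Sykora (2013) for undirected models, and by Bektaş et al. (2017) and uit het Broek et al. (2021) for directed ones. An alternative is to index the arc variables by depot (Albareda-Sambola et al. 2005, Bektaş 2012). Bektaş et al. (2020) compare such compact formulations. Approximation algorithms have recently been given by Zhao et al. (2026) for symmetric costs and by Christalla & Traub (2026) for asymmetric costs. In the problems treated by these two papers, a depot need not have a route of its own.

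The closest work is that of Bektaş et al. (2017), who introduce the multi-cut constraints (MCCs), derive them from a 3-index formulation, and show that they do not improve the linear programming (LP) bound for symmetric costs. The MCCs share a feature with the constraints of Benavent & Martínez-Sykora (2013): each inequality selects a subset of the depots, and records only whether a depot belongs to it. This suggests a question that does not appear to have been studied. *How good a bound could be obtained from all the valid inequalities with this feature, including those not yet discovered?* The experiments of Bektaş et al. (2017) raise a companion question. On their 17 asymmetric instances, the MCCs improve the bound of the main model 16 times for the F-MDRP, but only once for the L-MDRP. Is there a structural difference between the two variants?

This paper answers both questions, measuring the strength of a class of inequalities by a worst-case ratio, in the spirit of Goemans (1995). For uncapacitated problems with one vehicle at each of $p$ depots, and under the triangle inequality, the contributions are the following.

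(i) For the F-MDRP, the inequalities that distinguish at most $q\le p$ groups of depots together give a worst-case ratio of exactly $p/q$. For fixed $2\le q<p$, imposing integrality may not help until exponentially many of them are present.

(ii) Using the result of Christalla & Traub (2026), we show that the worst-case ratio for the F-MDRP is $p/2+O(1)$ with the MCC formulation and less than 16 with the 3-index formulation.

(iii) For the F-MDRP with symmetric costs, the supremum over $p$ of the ratio in (i) is $3/2$ for every $q$, even if the 3-index formulation is added.

(iv) For the L-MDRP, neither the MCCs nor the 3-index formulation improves the LP bound on any instance.

## 2 Multi-Depot Routing Problems and Their Relaxations

Let $G=(V,A)$ be a directed graph whose nodes are partitioned into a set $D$ of $p\ge2$ depots and a nonempty set $C$ of clients. The set $A$ contains all ordered pairs of distinct nodes other than pairs of depots. The arc costs $c$ are *metric* if they extend to a nonnegative function on all ordered pairs of nodes that satisfies the triangle inequality. Symmetry is not assumed unless stated.

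We write $x(S_1,S_2)$ for the sum of $x_{ij}$ over the arcs with $i\in S_1$ and $j\in S_2$. We also use $x(S)=x(S,S)$, $y(D')=\sum_{d\in D'}y_d$ and $c(x)=\sum_{(i,j)\in A}c_{ij}x_{ij}$. A *circulation* is a nonnegative vector on $A$ whose inflow equals its outflow at every node. Consider the system

$$
\begin{aligned}
x(d,C)=x(C,d)&=y_d &&\forall d\in D &&(1)\\
x(V,i)&=1 &&\forall i\in C &&(2)\\
x(i,V)&=1 &&\forall i\in C &&(3)\\
x(V\setminus S,S)&\ge 1 &&\forall S\subseteq C,\ S\neq\emptyset &&(4)\\
x\ge0,\quad 0\le y&\le 1. && &&(5)
\end{aligned}
$$

Let $P^L$ be the polytope defined by (1)–(5). Let $P^F$ be the polytope in the $x$ variables obtained by fixing $y_d=1$ for all $d$, in which case we assume $|C|\ge p$. The integer points of these polytopes are collections of disjoint circuits, each containing at least one depot. Those in which every circuit contains exactly one depot are the feasible solutions of the L-MDRP and the F-MDRP, respectively.

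We denote by $\mathrm{OPT}$ the optimal value of the F-MDRP and by $v(R)$ the minimum of $c(x)$ over a relaxation $R$. The *worst-case ratio* of $R$ on a class of instances is the least factor $\alpha$ such that $\mathrm{OPT}\le\alpha\,v(R)$ throughout the class.

### 2.1 Existing path elimination constraints

The MCCs of Bektaş et al. (2017) are

$$x(C\setminus S,D')+x(C\setminus S,S)+x(D',S)\ge y(D')\qquad\forall D'\subseteq D,\ S\subseteq C. \tag{6}$$

Those with $|D'|=1$ are called 1-MCCs. The same paper gives the directed form of the constraints of Benavent & Martínez-Sykora (2013). For $D'\subseteq D$, $S\subseteq C$ with $|S|\ge3$, and distinct $i,j\in S$, it reads

$$x(D\setminus D',i)+x(i,D\setminus D')+2x(S)+x(j,D')+x(D',j)\le 2|S|-1. \tag{7}$$

The 3-index system, in the stronger of the two versions of Bektaş et al. (2017), asks for a circulation $z^d$ for each depot $d$. It must vanish on the arcs incident to the other depots, and

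$$z^d(d,C)=y_d\quad\forall d\in D,\qquad\qquad\sum_{d\in D}z^d\le x. \tag{8}$$

Let $Z$ be the set of points for which such circulations exist. The LP relaxation of the *3-index formulation* is $P^F\cap Z$ or $P^L\cap Z$, depending on the variant.

We use two results of Bektaş et al. (2017, Propositions 2 and 3). First, the 1-MCCs hold if and only if there are circulations as above with $\sum_d z^d\le x$ weakened to $z^d\le x$ for each $d$. Second, every point of $Z$ satisfies all of (6).

### 2.2 Inequalities defined on groups of depots

Let $\pi$ be a partition of $D$ into nonempty *groups*. Let $X_\pi$ be the set of integer points of $P^F$ in which no circuit contains depots from different groups. For $1\le q\le p$, a *$q$-group inequality* is an inequality that is valid for $X_\pi$ for some partition $\pi$ into at most $q$ groups. The partition may differ from one inequality to the next.

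**Lemma 1.** *Suppose that $ax\ge b$ is valid for the F-MDRP, and that $a_{di}=a_{d'i}$ and $a_{id}=a_{id'}$ for all clients $i$ whenever $d$ and $d'$ are in the same group of $\pi$. Then $ax\ge b$ is valid for $X_\pi$.*

*Proof.* A point of $X_\pi$ splits into $p$ paths, each running from a depot through one or more clients to a depot of the same group. Redirect the last arc of each path to the depot at which the path starts. This gives a feasible solution with the same value of $ax$. $\square$

In particular, (6) and (7) are 2-group inequalities. Refining $\pi$ can only shrink $X_\pi$, so the set of points satisfying all $q$-group inequalities is

$$R_q=\bigcap_{\pi\text{ has exactly }q\text{ groups}}\operatorname{conv}X_\pi .$$

We have $P^F\supseteq R_1\supseteq\dots\supseteq R_p$. Here $R_1$ is the integer hull of $P^F$, and $R_p$ is the convex hull of the feasible solutions. Any gap between $v(R_q)$ and $\mathrm{OPT}$ is therefore due to path elimination alone.

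## 3 The Fixed Variant

### 3.1 Asymmetric instances

The upper bounds rest on the average cost of a round trip from a depot to its first client. Define

$$r_d(x)=\sum_{i\in C}(c_{di}+c_{id})\,x_{di},\qquad\qquad r(x)=\sum_{d\in D}r_d(x).$$

**Lemma 2.** *If the costs are metric, then $r_d(w)\le c(w)$ for every circulation $w$ and every depot $d$.*

*Proof.* By linearity, it suffices to consider a simple circuit. If it avoids $d$, the claim is clear. Otherwise it consists of an arc $(d,i)$ and a path from $i$ to $d$, and this path costs at least $c_{id}$. $\square$

**Proposition 1.** *If the costs are metric, then every $x\in R_q$ satisfies*

$$\mathrm{OPT}\le c(x)+\Big(1-\frac qp\Big)r(x) \tag{9}$$

*and $r(x)\le\frac pq\,c(x)$. Consequently, $\mathrm{OPT}\le\frac pq\,v(R_q)$.*

*Proof.* Let $Q$ consist of $q$ depots with the largest values of $r_d(x)$, so that $\sum_{d\in Q}r_d(x)\ge\frac qp\,r(x)$. Choose $\pi$ so that each group contains exactly one depot of $Q$, and consider any $x'\in X_\pi$. The depots of $Q$ lie on different circuits of $x'$, so Lemma 2 gives

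$$\sum_{d\in Q}r_d(x')\le c(x').$$

Let $s_d$ be the successor of depot $d$ in $x'$. These $p$ nodes are distinct clients. Select one depot on each circuit, taking the depot of $Q$ if there is one. For each unselected depot $d$, shortcut its circuit past $d$ and $s_d$, and create the route $(d,s_d,d)$, which costs $r_d(x')$. Every selected depot keeps its successor, so the result is feasible. Hence

$$\mathrm{OPT}\le c(x')+\sum_{d\notin Q}r_d(x').$$

Both displayed inequalities are linear in $x'$, so they hold for $x\in\operatorname{conv}X_\pi$. The choice of $Q$ now gives the first two claims. The last follows from $1+(1-q/p)(p/q)=p/q$. $\square$

We next show that this bound is attained. For an integer $h\ge2$, define an instance $I(p,q,h)$ with depots $d_1,\dots,d_p$. Its clients form layers $K_{s,t}$ for $1\le s\le p$ and $0\le t\le h$. Each layer has $q$ clients, numbered $1,\dots,q$. Order the nodes as

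$$d_1,\ K_{1,0},\dots,K_{1,h},\ d_2,\ K_{2,0},\dots,K_{2,h},\ \dots,\ d_p,\ K_{p,0},\dots,K_{p,h},$$

with any order inside a layer. Set $c_{ij}=1$ if $j$ precedes $i$, and $c_{ij}=0$ otherwise. The index $s$ is read modulo $p$.

A *configuration* $\sigma$ is a family of permutations $\sigma_{s,t}$ of $\{1,\dots,q\}$, for $1\le s\le p$ and $1\le t\le h$. It defines a 0-1 vector $x^\sigma$ with the following arcs:

- from client $i$ of $K_{s,t-1}$ to client $\sigma_{s,t}(i)$ of $K_{s,t}$, for every $i$;
- from client 1 of $K_{s,h}$ to $d_{s+1}$, and from $d_{s+1}$ to client 1 of $K_{s+1,0}$;
- from client $i$ of $K_{s,h}$ to client $i$ of $K_{s+1,0}$, for every $i\ge2$.

Every node has in-degree and out-degree one in $x^\sigma$. Only the $q$ arcs leaving $K_{p,h}$ go backwards in the order, so $c(x^\sigma)=q$.

**Proposition 2.** *For all $1\le q\le p$ and $h\ge2$, the instance $I(p,q,h)$ is metric, with $\mathrm{OPT}=p$ and $v(R_q)=q$. The worst-case ratio of $R_q$ on metric instances with $p$ depots is therefore exactly $p/q$.*

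*Proof.* If $j$ precedes $i$, then every path from $i$ to $j$ takes a backward step, so the costs are metric. Every circuit also takes a backward step, so $\mathrm{OPT}\ge p$. Equality is attained when each $d_s$ serves $K_{s,0},\dots,K_{s,h}$ in order.

Fix a partition $\pi$ into $q$ groups. For each $s$, choose a bijection $\lambda_s$ from $\{1,\dots,q\}$ to the groups such that $d_s\in\lambda_s(1)$. Call $\sigma$ *compatible* with $\pi$ if

$$\sigma_{s,h}\circ\dots\circ\sigma_{s,1}=\lambda_{s+1}^{-1}\circ\lambda_s\qquad\text{for all }s. \tag{10}$$

Give client $i$ of $K_{s,0}$ the label $\lambda_s(i)$. If $\sigma$ is compatible, then $x^\sigma$ leads from each client of $K_{s,0}$ to the client of $K_{s+1,0}$ with the same label. On the way, it passes through $d_{s+1}$ exactly when this label is the group of $d_{s+1}$. Thus $x^\sigma$ consists of one circuit per group, containing precisely the depots of that group, and so $x^\sigma\in X_\pi$.

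Now choose $\sigma$ uniformly among the compatible configurations. Any $h-1$ of the factors in (10) can be chosen freely, and they determine the remaining one. Since $h\ge2$, each $\sigma_{s,t}$ is uniformly distributed. The mean $\bar x$ of $x^\sigma$ is therefore $1/q$ on all arcs from $K_{s,t-1}$ to $K_{s,t}$, is 1 on the arcs of the second and third types, and is 0 elsewhere.

This point does not depend on $\pi$. Hence $\bar x\in R_q$ and $v(R_q)\le q$. Proposition 1 gives the reverse inequality. $\square$

Taking $q=p-1$ and applying Lemma 1 shows that, on these graphs, every linear description of the F-MDRP polytope contains an inequality in which no two depots have the same coefficients.

### 3.2 The number of inequalities required

The 1-MCCs, together with integrality, give a valid formulation. One might therefore hope that a modest number of 2-group inequalities, combined with branching, would overcome the gap of Proposition 2. The next result rules this out.

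**Proposition 3.** *Let $2\le q<p$, and let $\mathcal F$ be a family of $q$-group inequalities for $I(p,q,h)$ with*

$$|\mathcal F|<\frac1{pq}\Big(1-\frac1{q!}\Big)^{-h}.$$

*Then $P^F$ contains an integer point of cost $q$ that satisfies every inequality of $\mathcal F$.*

*Proof.* Choose all the $\sigma_{s,t}$ independently and uniformly. Consider an inequality $ax\ge b$ that is valid for $X_\pi$, where we may assume that $\pi$ has exactly $q$ groups. We can write

$$ax^\sigma=a_0+\sum_{s,t}\phi_{s,t}(\sigma_{s,t})$$

for a constant $a_0$ and real functions $\phi_{s,t}$. Let $\mu_{s,t}$ be a permutation that maximizes $\phi_{s,t}$.

Suppose that for every $s$ there is an index $t$ with $\sigma_{s,t}=\mu_{s,t}$. By changing only this one permutation for each $s$, we can obtain a configuration $\sigma'$ that satisfies (10). These changes do not increase the sum, and $x^{\sigma'}\in X_\pi$. Hence $ax^\sigma\ge ax^{\sigma'}\ge b$. It follows that $x^\sigma$ violates the inequality with probability at most $p(1-1/q!)^h$.

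The probability that $x^\sigma$ violates some member of $\mathcal F$ is thus less than $1/q$. On the other hand, the composition of all $ph$ permutations is uniformly distributed, so it is a single cycle with probability $1/q$. In that event $x^\sigma$ is a Hamiltonian circuit of $G$, which is an integer point of $P^F$. Some such circuit therefore satisfies all of $\mathcal F$. $\square$

For $p=3$ and $q=2$, the instance has $6h+9$ nodes, and at least $2^h/6$ inequalities are needed to raise the integer optimum from 2 to 3. This applies to any branch-and-cut algorithm that imposes the return requirement only through 2-group inequalities. No branching rule, and no cut derived from $P^F$, integrality and the inequalities already generated, can remove the surviving point. Yet the single valid inequality $c(x)\ge p$ closes the gap.

Kaibel & Weltge (2015) prove exponential lower bounds on the size of integer programs that describe an entire feasible set. Proposition 3 concerns a restricted class of inequalities, but holds for a single objective and with all subtour elimination constraints given for free.

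### 3.3 Comparison with the 3-index formulation

We now turn to relaxations that can be solved in polynomial time. Let $\gamma=12+2\sqrt2$. We use the following consequence of Christalla & Traub (2026, Theorem 3.2). Suppose the costs are nonnegative and $x$ is a circulation satisfying (4). Then there is an Eulerian multiset of arcs, of cost at most $\gamma\,c(x)$, in which every client lies in a component containing a depot.

**Proposition 4.** *On metric instances with $p$ depots, the following hold.*

*(a) The worst-case ratio of $P^F$ lies in $[p,\ p+\gamma]$.*

*(b) If the 1-MCCs are added to $P^F$, with or without further 2-group inequalities, the worst-case ratio lies in $[p/2,\ p/2+\gamma]$.*

*(c) The worst-case ratio of $P^F\cap Z$ is at most $1+\gamma$, and that of $R_q\cap Z$ is at most $2-q/p$.*

*Proof.* The lower bounds follow from Proposition 2 with $q=1$ and $q=2$. For the upper bounds, we first show that

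$$\mathrm{OPT}\le\gamma\,c(x)+r(x)\qquad\forall x\in P^F. \tag{11}$$

The values $x_{di}$ form a fractional bipartite matching that covers $D$. There are therefore distinct clients $s_d$, $d\in D$, whose round trips $(d,s_d,d)$ cost at most $r(x)$ in total. Take the Eulerian multiset described above, and assign an Euler tour of each component to one of its depots.

For each depot $d$, concatenate its round trip with its assigned tour, if any. Shortcut this walk so that it keeps only $d$, $s_d$ and the unmatched clients of the tour, each once. The resulting routes form a feasible solution, which proves (11).

Lemma 2 gives $r(x)\le p\,c(x)$, which proves (a).

For (b), let $d\ne d'$ be depots. The 1-MCCs provide a circulation $z^d\le x$ with $z^d(d,C)=1$ that vanishes at $d'$. Then $z^d$ agrees with $x$ on the arcs leaving $d$, and the circulation $x-z^d$ agrees with $x$ on the arcs leaving $d'$. By Lemma 2,

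$$r_d(x)+r_{d'}(x)\le c(z^d)+c(x-z^d)=c(x).$$

Summing over all pairs gives $r(x)\le\frac p2\,c(x)$, and (11) applies.

For (c), the circulations in (8) give $r(x)=\sum_d r_d(z^d)\le\sum_d c(z^d)\le c(x)$. Substitute this in (11) and in (9). $\square$

Up to an additive constant in the worst-case ratio, the 1-MCCs thus achieve as much as all 2-group inequalities together.

### 3.4 Symmetric instances

For symmetric costs the ratio is bounded. Its supremum, however, does not depend on $q$.

**Proposition 5.** *If the costs are symmetric and metric, then*

$$\mathrm{OPT}\le\frac{3p-2q}{2p-q}\,v(R_q)\le\frac32\,v(R_q).$$

*Proof.* Reversing all arcs preserves each $X_\pi$ and the cost. There is therefore an optimal $x\in R_q$ with $x_{ij}=x_{ji}$ for all arcs, and it satisfies $r(x)=2\sum_{i\in C,\,d\in D}c_{id}x_{id}$.

Take any partition $\pi$ into $q$ groups and any $x'\in X_\pi$. Redirect the last arc of each path as in Lemma 1. The new arc costs no more than the preceding part of its path. Hence $\mathrm{OPT}\le2c(x')-2\sum_{i,d}c_{id}x'_{id}$. By linearity,

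$$\mathrm{OPT}\le2c(x)-r(x).$$

Multiplying this by $1-q/p$ and adding (9) gives $(2-q/p)\,\mathrm{OPT}\le(3-2q/p)\,c(x)$. $\square$

**Proposition 6.** *For every $q\ge1$ and $\varepsilon>0$, there is a symmetric metric instance with at least $q$ depots such that $\mathrm{OPT}>0$ and*

$$\mathrm{OPT}\ge\Big(\frac32-\varepsilon\Big)\,v(R_q\cap Z).$$

*Proof.* Let $g\ge3$ be an integer, and let $k\ge\max\{q,4\}$ be even. There is a connected simple $k$-regular graph $H$ with no cycle of fewer than $g$ edges (Sachs 1963). Let $H$ have $N$ vertices and $p=kN/2$ edges, and fix a spanning tree $T$ of $H$.

Build an undirected network $\Gamma$ by replacing each edge $e=uv$ of $H$ with a path

$$u,\ w_1,\ \dots,\ w_g,\ d_e,\ v,$$

called the *thread* of $e$. The $g$ edges from $u$ to $w_g$ have length $2/g$ each, and the two edges at $d_e$ have length 1 each. A thread therefore has length 4. Place a client at each $w_i$, a depot at $d_e$, and $m_u=k/2+q\deg_T(u)$ clients at each vertex $u$ of $H$. The costs are the distances in $\Gamma$.

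*A cheap point of $R_q\cap Z$.* A partition $\pi$ into $q$ groups is a partition of the edges of $H$ into nonempty sets $E_1,\dots,E_q$. Let $J_t$ be the unique set of edges of $T$ with the same odd-degree vertices as $E_t$. As $k$ is even, the symmetric difference of all the $J_t$ has no vertex of odd degree. Being a subset of a tree, it is empty. Each edge $f$ of $T$ thus belongs to an even number $n_f$ of the sets $J_t$.

Let $H_t$ consist of $E_t$ together with extra copies of the edges of $T$: one copy of each edge in $J_t$, and two copies of every other edge. Add $n_f$ further copies of each $f$ to $H_1$. Every $H_t$ is connected and has even degrees, and every edge of $T$ has exactly $2q$ extra copies in total. Choose an Euler tour of each $H_t$. Together, these tours pass exactly $m_u$ times through $u$.

Assign the clients at $u$ to these passages by a uniformly random bijection, independently for each $u$. Traverse an edge of $E_t$ by visiting the interior nodes of its thread in order, and traverse an extra copy by a single arc. Finally, reverse all arcs with probability $1/2$. The result belongs to $X_\pi$. Its mean $\bar x$ is symmetric, and its nonzero entries are:

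- $1/2$ between consecutive interior nodes of a thread;
- $1/(2m_u)$ between a client at $u$ and an interior node adjacent to $u$ in $\Gamma$;
- $q/(m_um_v)$ between a client at $u$ and a client at $v$, for each edge $uv$ of $T$.

These values do not depend on $\pi$, so $\bar x\in R_q$. By symmetry, the restriction of $\bar x$ to the arcs incident to any one depot is a circulation, so $\bar x\in Z$ as well. Moreover,

$$c(\bar x)\le4p+8q(N-1)\le4p\,(1+4q/k). \tag{12}$$

*A lower bound on $\mathrm{OPT}$.* Take a feasible solution and replace each arc by a shortest path of $\Gamma$. The route of $d_e$ becomes a closed walk $W_e$, which uses the two edges at $d_e$ at least twice in total. Let $\ell_e$ be the total length traveled on the thread of $e$ by all the walks.

A closed walk uses all edges of a thread with the same parity. We say that it *crosses* $e$ if this parity is odd. Call $e$ *light* if the walks together use each of the two edges at $d_e$ exactly once. We claim that

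$$\ell_e\ge4\ \text{ if $e$ is light},\qquad\qquad\ell_e\ge6-4/g\ \text{ otherwise}. \tag{13}$$

If the total multiplicities on the thread are odd, then $\ell_e\ge4$. If in addition $e$ is not light, an edge of length 1 is used at least three times, so $\ell_e\ge6$.

If the total multiplicities are even, then at most one of the $g$ short edges is unused. Otherwise a client between two unused edges would be cut off from all depots. The short edges then contribute at least $4-4/g$, and the edges at $d_e$ at least 2. This proves (13).

Let $t_e$ be the number of walks other than $W_e$ that cross $e$. Then

$$\ell_e\ge4+2t_e. \tag{14}$$

For $t_e=0$ this follows from (13), and for $t_e\ge1$ it follows from $\ell_e\ge2+4t_e$.

If $e$ is light, both uses of the edges at $d_e$ belong to $W_e$, so $W_e$ crosses $e$. The edges crossed by $W_e$ form a subgraph of $H$ with even degrees. This subgraph is nonempty, so it has at least $g$ edges. If $b$ edges are light, we thus have $\sum_et_e\ge(g-1)b$. By (14) and (13),

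$$\sum_e\ell_e\ \ge\ \max\big\{4p+2(g-1)b,\ \ (6-4/g)p-2b\big\}\ \ge\ 6p\,(1-1/g).$$

The last step uses the first term if $b\ge p/g$, and the second otherwise. Together with (12), this gives

$$\frac{\mathrm{OPT}}{c(\bar x)}\ge\frac32\cdot\frac{1-1/g}{1+4q/k}.$$

Taking $g$ and $k$ sufficiently large completes the proof. $\square$

The case $q=1$ corresponds to solving the integer program with no path elimination constraints. For symmetric metric costs and an unrestricted number of depots, no fixed number of groups gives a better worst-case ratio than this.

## 4 The Location Variant

In this section we assume only that a detour through a depot is never cheaper than the direct arc:

$$c_{ij}\le c_{id}+c_{dj}\qquad\forall d\in D,\ \forall i,j\in C,\ i\ne j. \tag{15}$$

Metric costs satisfy (15). The condition is preserved if nonnegative depot opening costs are added to the arcs leaving the depots.

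Under (15), surplus depots can be shortcut out of an integer solution. We show that a counterpart of this familiar fact holds for the LP relaxation. The argument uses a multi-depot, directed version of the 1-trees of Held & Karp (1970).

A *branched route* consists of a depot $d$, an arborescence on a nonempty set of clients directed away from its root $j$, the arc $(d,j)$, and one arc $(i,d)$ from a client $i$ of that arborescence. Let $\mathcal B^+$ be the set of incidence vectors $(x,y)$ of collections of node-disjoint branched routes that cover all clients. Let $\mathcal B^-$ be obtained from $\mathcal B^+$ by reversing all arcs.

Members of $\mathcal B^+$ satisfy (1), (2), (4) and (5), and each depot in use lies on a circuit containing no other depot. Those that also satisfy (3) are exactly the feasible solutions of the L-MDRP.

**Proposition 7.** *Assume (15). Among the points of $P^L$ that minimize $c(x)$, let $(x,y)$ minimize $y(D)$. Then $(x,y)\in\operatorname{conv}\mathcal B^+\cap\operatorname{conv}\mathcal B^-$. Consequently, $v(P^L)$ is unchanged by adding, all at once, the 3-index system, the MCCs (6), and every inequality valid for $\mathcal B^+$ or for $\mathcal B^-$.*

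*Proof.* Delete the arcs entering depots, and identify all depots into one root, keeping parallel arcs distinct. By Edmonds (1967), the convex hull of the spanning arborescences directed away from this root is described by nonnegativity, (2) and (4). There is therefore a random arborescence that contains each arc entering a client with probability equal to its value in $x$. In $G$, it is a partition of the clients into rooted trees, each attached to a depot by one *start arc* $(d,j)$.

For each start arc $(d,j)$, add a *return arc* $(i,d)$, choosing client $i$ with probability $x_{id}/y_d$. The expected number of start arcs at $d$ is $y_d$, so the resulting random multiset of arcs has mean $x$.

Now apply the following step for as long as possible. If some depot $d$ has a start arc $(d,j)$ and a return arc $(i,d)$ with $i$ outside the tree rooted at $j$, replace these two arcs by $(i,j)$.

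A step attaches the tree of $j$ to another tree. Each tree still has exactly one start arc, and each depot still has as many return arcs as start arcs. The out-degree of every client is unchanged, and the cost does not increase, by (15). The number of start arcs decreases by one, so the process ends.

At the end, consider a depot with a start arc. It has a return arc, and the tail of this arc lies in every tree attached to the depot. The depot therefore has exactly one tree and exactly one return arc, which leaves that tree. The final multiset thus defines a member of $\mathcal B^+$.

Let $(x',y')$ be the mean of this random member. It satisfies (1), (2), (4) and (5). It also satisfies (3), because the steps preserve the out-degrees of clients. Hence $(x',y')\in P^L$ and $c(x')\le c(x)$.

The difference $y(D)-y'(D)$ is the expected number of steps. By the choice of $(x,y)$, it must be zero. Thus $(x,y)=(x',y')\in\operatorname{conv}\mathcal B^+$. Reversing all arcs preserves both $P^L$ and condition (15), so the same argument gives $(x,y)\in\operatorname{conv}\mathcal B^-$.

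Finally, every member of $\mathcal B^+$ belongs to $Z$: let $z^d$ be the circuit through $d$ if $d$ is used, and zero otherwise. As $Z$ is convex, $(x,y)\in Z$, and so $(x,y)$ also satisfies (6). $\square$

If each inequality in (15) is violated by at most $\delta\ge0$, then each step costs at most $\delta$, and the expected number of steps is at most $y(D)\le p$. The same construction then gives $v(P^L\cap Z)\le v(P^L)+\delta p$.

The perturbed Euclidean costs used by Bektaş et al. (2017) need not satisfy (15), so Proposition 7 does not apply directly to their asymmetric instances. It does establish, for all metric costs, the behavior they observed in the location variant. It does not extend to the inequalities (7), which raise the bound on Euclidean instances in their Table 8.

## 5 Conclusions

We have determined the worst-case strength of inequalities that distinguish a limited number of groups of depots, for uncapacitated problems with metric costs and one vehicle per depot. In the fixed variant, $q$ groups give a ratio of exactly $p/q$. New inequalities based on a single subset of the depots can therefore improve on the ratio of the 1-MCCs by at most an additive constant. A constant ratio requires a number of groups proportional to $p$, and the 3-index formulation achieves one. In the location variant, neither the MCCs nor the 3-index formulation affects the LP bound.

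The results for the fixed variant concern the worst case, and do not preclude good performance on typical instances. Two questions remain open. For fixed $q$, unrestricted $p$ and asymmetric metric costs, Propositions 4 and 6 place the worst-case ratio of $R_q\cap Z$ between $3/2$ and 2, and we do not know its value. For symmetric metric costs, we do not know how fast $q$ must grow with $p$ to keep the ratio of $R_q$ bounded away from $3/2$.
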